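\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage{enumitem}
\setlist[enumerate]{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathbb V}
\newcommand{\Prob}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\mc}{\mathcal}
\newcommand{\one}[1]{\mathbf 1\{#1\}}
\newcommand{\uN}{\underline N}
\DeclareMathOperator{\ex}{ex}

\title{Optimal Inference in Regression Discontinuity Designs\\ with Unrestricted Manipulating Units}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the running variable of a sharp regression discontinuity design is manipulated, the treatment effect is bounded by two truncated conditional expectations. Existing inference on these bounds requires the manipulating units to be smoothly distributed, and the usual expansion fails if their share is zero and the outcome is unbounded. In this paper, the manipulating units are left unrestricted on their side of the cutoff. A confidence interval is constructed that is valid in finite samples. At every regular distribution, whatever the share of manipulating units, it exceeds the identified set by the smallest order possible for any valid procedure. With two derivatives, a bounded outcome, and a share $\tau$, this order is $n^{-2/5}+\tau^{1/6}n^{-1/3}$. The optimal order is also found for unbounded outcomes, where robustness has a price even in the absence of manipulation. For a fixed positive share, the exact efficiency bound is derived and attained.
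\end{abstract}

\section{Introduction}

A regression discontinuity (RD) design compares units on the two sides of a cutoff in a running variable. The comparison is misleading if some units can place themselves on the side they prefer. \citet{GRR} model this situation with two unobserved types. \emph{Potentially-assigned} units satisfy the usual RD assumptions, while \emph{always-assigned} units appear only to the right of the cutoff. The jump in the density of the running variable reveals the share $\tau$ of always-assigned units at the cutoff. Discarding that share of the highest or the lowest outcomes gives sharp bounds $[\Gamma^L,\Gamma^U]$ on the average effect $\Gamma$ for potentially-assigned units. \citet{Olma} estimates these bounds by local linear regression with an orthogonal moment and obtains asymptotic normality at the rate $n^{-2/5}$.

That analysis leaves three questions open. First, it needs the truncated conditional expectations of the \emph{observed} data to be twice differentiable. This restricts the always-assigned units, who react to the cutoff and may well cluster next to it. Second, it needs $\tau>0$. As \citet{Olma} points out, the derivative of the bounds with respect to $\tau$ is infinite at zero if the outcome is unbounded. Yet a share near zero is what an analyst faces whenever a density test does not reject. Third, coverage is not shown to be uniform, and it is not known how short a uniformly valid interval can be.

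In this paper, I answer these questions in a model that restricts only the potentially-assigned units. Their density and their regression functions have H\"older smoothness $\beta>1$. I call a confidence set \emph{honest} if it has the nominal coverage for $\Gamma$ throughout this model. Its \emph{excess length} is the distance by which it reaches beyond the identified set.

There are two main results. The first is that a single interval, built from a few trimmed means, is honest in finite samples and has the smallest possible order of excess length at every regular distribution of the data. The lower bound holds at each such distribution separately, so it also applies to procedures tuned to that distribution. For a bounded outcome, the optimal order is
\begin{equation}\label{eq:intro}
n^{-\beta/(2\beta+1)}+\big(\tau^{1-1/\beta}/n\big)^{1/3},
\end{equation}
uniformly in $\tau$. With a fixed positive share, the rate is thus $n^{-1/3}$, however smooth the data are. For an unbounded outcome, the optimal order is the value of a linear program determined by $\tau$ and the two tails. At $\tau=0$, it exceeds the standard RD rate by a factor $\sqrt{\log n}$ for normal errors and by a power of $n$ for Student errors.

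The second result gives the exact constant for fixed $\tau>0$. Every honest set includes the false value $\Gamma^L-un^{-1/3}$ with asymptotic probability at least
\[
\Phi\Big(z_{1-\alpha}-\sqrt{u^3/(3DV)}\Big),
\]
where $V$ is a variance and $D$ measures how much the slope of the latent regression function can exceed that of the bound. One confidence set attains this value for all $u>0$ at once.

The cube-root rate has a simple source. Local linear regression removes the slope bias at the cutoff by giving some observations negative weights. Always-assigned units can push the mean up where the weights are positive and down where they are negative, so the slope is only partially identified. For a bounded outcome, its range is of order $\tau^{1-1/\beta}$. Balancing the resulting bias $\tau^{1-1/\beta}h$ against the noise $(nh)^{-1/2}$ gives the second term in \eqref{eq:intro}.

\paragraph*{Related Literature.}
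Trimming bounds go back to \citet{HM} and \citet{Lee}. For manipulated RD designs, \citet{GRR} propose a bootstrap in which the estimated share is tilted away from zero, and \citet{DY} follow this approach. \citet{IS} and \citet{Rosenman} derive bounds under other models of manipulation. These papers do not establish optimality of their inference. \citet{NR} study honest inference when all problematic units lie in a known neighborhood of the cutoff. Without manipulation, optimal honest inference is developed by \citet{Donoho} and \citet{AK}. \citet{LG} study how contamination changes the rate of pointwise density estimation.

Several ideas used below come from other work. The variational formula for a truncated mean is due to \citet{RU}, and it is the orthogonal moment of \citet{Olma}. \citet{DGK} and \citet{JLS} exploit the fact that such formulas give valid bounds for any first-stage estimate. Retaining all curves that are compatible with local averages is in the spirit of \citet{Dumbgen}. Judging intervals one distribution at a time follows \citet{CLX}. That inequality restrictions lead to nonstandard rates is known from conditional moment inequality models \citep{Armstrong}.

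\paragraph*{Outline of the Paper.}
Section~\ref{sec:ci} introduces the model and the interval. Section~\ref{sec:prop} establishes coverage and optimality in rate. Section~\ref{sec:eff} derives the efficiency bound. Section~\ref{sec:app} applies the results to two common empirical strategies, and Section~\ref{sec:con} concludes. Proofs are in the Appendix.

\section{Model and Confidence Interval}\label{sec:ci}

\subsection{Model}
The running variable $X$ takes values in $[-1,1]$, the cutoff is zero, and $Y$ is the outcome. The analyst fixes $\beta>1$, $p\ge2$, and $M\ge1$. Let $\ell=\lceil\beta\rceil-1$. For a function $\varphi$ on an interval, $\|\varphi\|_\beta$ is the smallest number that bounds $|\varphi|,\dots,|\varphi^{(\ell)}|$ and the $(\beta-\ell)$-H\"older constant of $\varphi^{(\ell)}$.

\begin{assumption}\label{as:model}
The distribution of $(X,Y)$ is $P=\nu+\rho$ for nonnegative measures $\nu$ and $\rho$, where:
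\begin{enumerate}[label=(\alph*)]
\item $\rho(X<0)=0$;
\item the $X$-marginal of $\nu$ has a density $g\ge1/M$ with $\|g\|_\beta\le M$ on $[-1,1]$;
\item $\E_\nu[Y|X=x]$ equals $\mu_-(x)$ for $x<0$ and $\mu_+(x)$ for $x\ge0$, with $\|\mu_-\|_\beta\le M$ on $[-1,0]$ and $\|\mu_+\|_\beta\le M$ on $[0,1]$;
\item $\E_\nu[|Y|^p|X]\le M^p$.
\end{enumerate}
\end{assumption}

The measures $\nu$ and $\rho$ describe the potentially-assigned and the always-assigned units. The latter may have mass points and need not have any moments. I call a pair $(P,\nu)$ satisfying Assumption~\ref{as:model} a \emph{structure} and write $\mc M$ for the set of structures. The parameter of interest is $\Gamma=\mu_+(0)-\mu_-(0)$. A confidence set $\mc C$ is honest if $\inf_{\mc M}\Prob(\Gamma\in\mc C)\ge1-\alpha$.

The data are i.i.d.\ draws from $P$, split into a main sample $\{(X_i,Y_i)\}_{i=1}^n$ and a pilot sample. Until Section~\ref{sec:eff}, the pilot sample also has size $n$. I put
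\[
h_0=n^{-1/(2\beta+1)},\qquad r_n=h_0^\beta=(nh_0)^{-1/2},\qquad \delta(h)=h^\beta+(nh)^{-1/2}\ \ge r_n .
\]
The set of polynomials of degree at most $\ell$ with coefficients in $[-\kappa,\kappa]$ is denoted by $\Pi_\kappa$.

\subsection{Confidence Interval}
The density $g$ is extrapolated from the left of the cutoff. With $\varphi_0,\dots,\varphi_\ell$ the orthonormal polynomials on $[-1,0]$, let
\[
\wh g(x)=\frac1{nh_0}\sum_{i=1}^n\one{-h_0\le X_i<0}\sum_{j=0}^\ell\varphi_j(X_i/h_0)\,\varphi_j(x/h_0).
\]
To obtain $\wh\mu_-$, multiply the $i$th summand of $\wh g(0)$ by $Y_i$ and divide the result by $\max\{\wh g(0),1/M\}$.

For $h\in(0,1]$, consider the window $J_h=[h/2,h]$. An estimate and a lower confidence limit for the number of potentially-assigned units in it are
\[
\wh N(h)=n\int_{J_h}\wh g(x)\,dx,\qquad \uN(h)=\wh N(h)-\kappa nh\,\delta(h),
\]
where $\kappa$ is a critical value. The means of the $\uN(h)$ lowest and of the $\uN(h)$ highest outcomes in the window are
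\[
\wh m^L(h)=\sup_q\Big\{q-\sum_{X_i\in J_h}\frac{(q-Y_i)_+}{\uN(h)}\Big\},\qquad
\wh m^U(h)=\inf_q\Big\{q+\sum_{X_i\in J_h}\frac{(Y_i-q)_+}{\uN(h)}\Big\}.
\]
If $\uN(h)<nh/(4M)$, they are set to $-\infty$ and $+\infty$. Given a finite set of bandwidths $\mc H$, a polynomial $\pi\in\Pi_\kappa$ is \emph{accepted} if
\[
\wh m^L(h)-\kappa\delta(h)\le\pi(h)\le\wh m^U(h)+\kappa\delta(h)\quad\text{for all }h\in\mc H.
\]
The proposed interval, whose endpoints solve two linear programs in $\ell+1$ variables, is
\[
CI=\{\pi(0)-\wh\mu_-+z:\ \pi\text{ is accepted},\ |z|\le\kappa r_n\}.
\]

\subsection{Bandwidth Choice}\label{sec:bw}
The upper tail of a distribution $F$, which matters for the lower bound, is summarized by
\[
\Lambda^L(t)=t+\inf_{q\ge0}\Big\{tq+\int(y-q)_+\,dF(y)\Big\},\qquad \lambda^L(t)=\Lambda^L(t)/t .
\]
For $t\le1$, $\lambda^L(t)$ is one plus the average of $Y_+$ over the top share $t$ of $F$. The functions $\Lambda^U$ and $\lambda^U$ are defined in the same way for $-Y$. For a share $t\ge0$, let
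\[
a(d)=d\,\lambda^L(t+d),\qquad b(d)=\Lambda^L(t)+\Lambda^U(t+d),
\]
\begin{equation}\label{eq:lp}
R^L(t)=\max\big\{-\pi(0):\ \pi\in\Pi_1,\ \ -a(\delta(h))\le\pi(h)\le b(\delta(h))\ \text{ for all }h\in(0,1]\big\}.
\end{equation}
Exchanging $L$ and $U$ defines $R^U(t)$. In this program, $\pi$ represents the gap between the latent regression function and its lower bound. At distance $h$ from the cutoff, $a(\delta(h))$ is the uncertainty about the lower bound, and $b(\delta(h))$ is the room below the upper bound.

The set $\mc H$ is computed from the pilot sample alone. It is the union of three groups of at most $\ell+1$ bandwidths. Let $N$ be the number of pilot observations in $J_{h_0}$. Evaluate \eqref{eq:lp} with $F$ equal to the empirical distribution of their outcomes and with $t$ equal to $\wh t=\max\{r_n,1-\wh N(h_0)/N\}$. The first group consists of bandwidths such that imposing the constraints only at these values at most doubles the value of the program. Such bandwidths exist by Lemma~\ref{lem:helly}.\footnote{By continuity, they can be taken rational, and one can use the first suitable tuple in a fixed enumeration. If $N=0$, the first two groups are empty.} The second group is obtained from $R^U$ in the same way. For the third group, let $\wh h$ minimize $\wh T(h)+\delta(h)$ over $h\in\{1,\frac12,\frac14,\dots\}$, where, again in the pilot sample,
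\[
\wh T(h)=\frac1h\Big(\frac{\#\{i:X_i\in[h/4,h]\}}{n}-\int_{h/4}^h\wh g(x)\,dx\Big)_+ .
\]
The third group is $\{\wh h(1-j/(2\ell)):j=0,\dots,\ell\}$. It locates a region with little manipulation.

\section{Coverage and Asymptotic Properties}\label{sec:prop}

\subsection{Coverage}
\begin{theorem}\label{th:cover}
There is a constant $\kappa_0$, depending only on $(\beta,M)$, such that $CI$ with $\kappa=\kappa_0/\sqrt\alpha$ is honest for every $n$.
\end{theorem}

I use this value of $\kappa$ from now on. The proof involves only the potentially-assigned units of the main sample. Coverage therefore persists if the other units of that sample are moved to arbitrary points to the right of the cutoff by someone who has seen the data.

\subsection{Assumptions}
Precision is evaluated at distributions under which the bounds of \citet{GRR} are the identified set. Let $m(x)=\E[Y|X=x]$, and let $Q(u,x)$ be the conditional quantile function under $P$. For $x\ge0$, define
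\[
m^L(t,x)=\frac1{1-t}\int_0^{1-t}Q(u,x)\,du,\qquad m^U(t,x)=\frac1{1-t}\int_t^1Q(u,x)\,du,
\]
and let $w^L=m-m^L$ and $w^U=m^U-m$. From here on, $\Lambda^*$, $\lambda^*$, and $R^*$, for $*\in\{L,U\}$, refer to the distribution of $Y$ given $X=0$.

\begin{assumption}\label{as:reg}
For constants $K\ge2$ and $\bar t\le1-1/K$:
\begin{enumerate}[label=(\alph*)]
\item $X$ has a density $f$ with values in $[1/K,K]$. There is a function $g$ with $\|g\|_\beta\le K$ such that $g=f$ on $[-1,0)$ and $\tau(x)\equiv1-g(x)/f(x)\in[0,\bar t-1/K]$ on $[0,1]$;
\item $\|m\|_\beta\le K$ on each side of the cutoff, and $\E[|Y|^p|X=x]\le K^p$ for all $x$;
\item $e^{-Kx}w^*(t,0)\le w^*(t,x)\le e^{Kx}w^*(t,0)$ for $x\in[0,1]$, $t\in(0,1)$, and $*\in\{L,U\}$;
\item $Q(1-t,0)-m^L(t,0)\ge\lambda^L(t)/K$ and $m^U(t,0)-Q(t,0)\ge\lambda^U(t)/K$ for $t\in(0,\bar t)$;
\item $e^{-Kx}\tau\le\tau(x)\le e^{Kx}\tau$ for $x\in[0,1]$, where $\tau\equiv\tau(0)$.
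\end{enumerate}
\end{assumption}

I call such distributions \emph{regular}. The interval does not use $K$ or $\bar t$. Part (c) holds in location-scale models with a Lipschitz log-scale. Part (d) says that tail means are comparable to the corresponding quantiles and that trimming does not leave a degenerate distribution. It holds for bounded continuous errors and for normal, exponential, lognormal, Pareto, and Student errors. Part (e) holds if the density of always-assigned units is a multiple of a fixed positive Lipschitz function. The multiple may be zero, and it may depend on $n$.

Throughout, $M_0$ is a sufficiently large constant that depends only on $(K,\beta,p)$. If $M\ge M_0$, then the identified set for $\Gamma$ at a regular distribution is $[\Gamma^L,\Gamma^U]$, where $\Gamma^*=m^*(\tau,0)-m(0^-)$; see Lemma~\ref{lem:build}. The excess length of a set $\mc C$ is
\[
\ex(\mc C)=\sup_{\theta\in\mc C}\operatorname{dist}\big(\theta,[\Gamma^L,\Gamma^U]\big),\qquad \ex(\emptyset)=0.
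\]

\subsection{Optimal Excess Length}
Let $\tau_n=\max\{\tau,r_n\}$ and $R_n(P)=\max\{R^L(\tau_n),R^U(\tau_n)\}$. The next two theorems show that $R_n(P)$ is the exact order of the best achievable excess length at $P$. Their constants depend only on $(\varepsilon,\alpha,\beta,p,K,M)$.

\begin{theorem}\label{th:upper}
Let $M\ge M_0$. For every $\varepsilon>0$, there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all regular $P$,
\[
\Prob\big(\ex(CI)\le C\,R_n(P)\big)\ge1-\varepsilon.
\]
\end{theorem}

\begin{theorem}\label{th:lower}
Let $M\ge M_0$. For every $\varepsilon>0$, there is $c>0$ with the following property. For all $n$ and all regular $P$, there is a structure $(P^\dagger,\nu^\dagger)\in\mc M$ whose effect $\Gamma^\dagger$ satisfies
\[
\operatorname{dist}\big(\Gamma^\dagger,[\Gamma^L,\Gamma^U]\big)\ge c\,R_n(P),\qquad\text{while}\qquad \chi^2\big((P^\dagger)^{\otimes2n},P^{\otimes2n}\big)\le\varepsilon^2 .
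\]
Hence every honest set $\mc C$ satisfies $\Prob(\ex(\mc C)\ge c\,R_n(P))\ge1-\alpha-\varepsilon$ under $P$.
\end{theorem}

The two theorems allow the tails to differ arbitrarily from each other, as they do for wages or durations. In the leading cases, the program can be solved in closed form. Let $\lambda=\max\{\lambda^L,\lambda^U\}$ and $\Lambda(t)=t\lambda(t)$.

\begin{proposition}\label{pr:rate}
Let $P$ be regular, and define
\[
S_n=\min_{h_0\le h\le1}\frac{\Lambda(\tau_n+h^\beta)}{h},\qquad
\bar R_n=\lambda(\tau_n)\,r_n+\Big(\frac{\lambda(\tau_n)^2S_n}{n}\Big)^{1/3}.
\]
Then $R_n(P)\le C\bar R_n$. Moreover:
\begin{enumerate}[label=(\roman*)]
\item if $\lambda^L\asymp\lambda^U$ on $[\tau_n,\infty)$, then $R_n(P)\asymp\bar R_n$;
\item if $\tau=O(r_n)$, then $R_n(P)\asymp r_n\lambda(r_n)$;
\item if $\tau$ is bounded away from zero, then $R_n(P)\asymp n^{-1/3}$.
\end{enumerate}
\end{proposition}

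For a bounded outcome, $\lambda\asymp1$ and $S_n\asymp\tau_n^{1-1/\beta}$, which gives \eqref{eq:intro}. For normal errors, $\lambda(t)\asymp\sqrt{\log(e/t)}$ on $(0,1]$ and $S_n\asymp\lambda(\tau_n)\tau_n^{1-1/\beta}$, so \eqref{eq:intro} is multiplied by $\sqrt{\log(e/\tau_n)}$. For Student errors with $k>p$ degrees of freedom and $\tau=0$, the rate is $r_n^{1-1/k}$. If $\beta=2$ and $k<6$, this is slower than $n^{-1/3}$. The bounds are then harder to learn when nobody manipulates than when many do.

\subsection{Bunching at the Cutoff}
Always-assigned units may concentrate next to the cutoff, in which case Assumption~\ref{as:reg}(e) fails. The same interval then moves away from the cutoff by the right amount. Let
\[
T(h)=\rho(X\in[h/4,h])/h,\qquad B_n=\min_{h\in\{1,1/2,1/4,\dots\}}\{T(h)+\delta(h)\}.
\]

\begin{theorem}\label{th:bunch}
(i) The length of $CI$ is $O_p(B_n)$, uniformly over all structures in $\mc M$ with $P(|Y|\le K)=1$.

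(ii) Let $M\ge M_0$, suppose that Assumption~\ref{as:reg}(a)--(d) holds, and let the $X$-density of $\rho$ be $f-g$ and nonincreasing on $[0,1]$. For every $\varepsilon>0$, there is $c>0$ such that every honest interval has length at least $cB_n$ with probability at least $1-2\alpha-\varepsilon$.
\end{theorem}

For example, if manipulation is confined to $[0,x_n]$, the length is $O_p(x_n^\beta+r_n)$. The analyst does not need to know $x_n$, or that such a point exists.

\section{Efficient Inference}\label{sec:eff}
In this section, $P$ is fixed, $p>2$, and $\alpha<1/2$. The pilot sample has size $n'=\lceil n/\log n\rceil$, so the total sample size is $n(1+o(1))$. A sequence of sets is \emph{asymptotically honest} if $\liminf_n\inf_{\mc M}\Prob(\Gamma\in\mc C_n)\ge1-\alpha$. Let $q^L=Q(1-\tau,0)$, $q^U=Q(\tau,0)$, and $\beta'=\min\{\beta,2\}$.

\begin{assumption}\label{as:smooth}
$P$ is regular and $\tau>0$. For small $x\ge0$, $f(x)$ is twice continuously differentiable. For small $x\ge0$ and $q$ near $q^L$ or $q^U$, the function $(q,x)\mapsto\E[(q-Y)_+|X=x]$ is twice continuously differentiable, with a positive second derivative in $q$.
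\end{assumption}

I describe the lower endpoint. The upper endpoint is treated by replacing $Y$ with $-Y$. Let $\dot m$ be the derivative of $x\mapsto m^L(\tau(x),x)$ at zero, and define
\begin{align*}
D&=\sup\{\mu_+'(0):\ (P,\nu)\in\mc M,\ \Gamma=\Gamma^L\}-\dot m,\\
V&=\frac1{g(0)}\Big(\Var[Y|Y\le q^L,X=0]+\big(q^L-m^L(\tau,0)\big)^2\Big).
\end{align*}
The supremum is over $\nu$, with $P$ held fixed. The constant $D$ is positive for $M\ge M_0$. It is nondecreasing in $M$, and hence continuous at all but countably many values of $M$. Up to a kernel constant, $V$ is the part of the variance in \citet[Corollary B.1]{Olma} that is due to observations to the right of the cutoff.

The efficient set $CS$ inverts a test of $\Gamma=\theta$ whose bandwidth depends on $\theta$. Lemma~\ref{lem:pilot} provides pilot estimators that, under Assumption~\ref{as:smooth}, satisfy
\begin{equation}\label{eq:pilot}
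\wt\Gamma^*=\Gamma^*+o_p(n^{-1/3}),\qquad \wt q=q^L+o_p(n^{-1/6}),\qquad \wt m_1=\dot m+o_p(1).
\end{equation}
I truncate $\wt q$ to $[-\log n,\log n]$. Let $\wh{\mc M}$ be the set of structures whose distribution function is within $n^{-1/4}$ of the empirical distribution function of the pilot sample on the grid $\{(i/n,j/n):|i|\le n,|j|\le n^2\}$. Let $\wh s(\theta)$ be the supremum of $\mu_+'(0)$ over the structures in $\wh{\mc M}$ with $\Gamma=\theta$. If there are none, $\theta$ is rejected. Otherwise, let $h$ be the point of $[n^{-1/2},h_0]$ closest to
\[
(\wt\Gamma^L-\theta)/(\wh s(\theta)-\wt m_1),
\]
with $h=h_0$ if the denominator is zero. Put $k_h(x)=(1-x/h)\one{0\le x\le h}$ and $U_i=k_h(X_i)(\wt q-Y_i)_+$. A value $\theta\le(\wt\Gamma^L+\wt\Gamma^U)/2$ is rejected if
\begin{equation}\label{eq:test}
\sum_{i=1}^nU_i+z_{1-\alpha}\Big(\sum_{i=1}^nU_i^2\Big)^{1/2}<n\int k_h(x)\Big[\wh g(x)\big(\wt q-\theta-\wh\mu_--\wh s(\theta)x\big)-\zeta\Big]dx,
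\end{equation}
where $\zeta=(r_n+h^{\beta'})\log^2n+(nh)^{-1/2}/\log n$ and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$. Larger values of $\theta$ are subjected to the mirror-image test. The set $CS$ collects the values that are not rejected.

\begin{theorem}\label{th:eff}
(i) $CS$ is asymptotically honest.

(ii) Suppose that Assumption~\ref{as:smooth} holds, $M>M_0$, and $D$ is continuous at $M$. For every asymptotically honest sequence $\mc C_n$ and every $u>0$,
\[
\liminf_{n\to\infty}\Prob\big(\Gamma^L-un^{-1/3}\in\mc C_n\big)\ \ge\ \Phi\Big(z_{1-\alpha}-\sqrt{\frac{u^3}{3DV}}\Big).
\]

(iii) Under the conditions of (ii), $\Prob(\Gamma^L-un^{-1/3}\in CS)$ converges to this bound for every $u>0$.
\end{theorem}

The set $CS$ is thus locally asymptotically uniformly most accurate. As in \citet{IM}, the one-sided critical value suffices at both ends. Integrating (ii) over $u$, as in \citet{Pratt}, shows that the expected measure of $\mc C_n\cap(-\infty,\Gamma^L)$ is at least $(1+o(1))(3DV/n)^{1/3}\,\E[(z_{1-\alpha}-Z)_+^{2/3}]$, where $Z$ is standard normal. Computing $\wh s(\theta)$ is an infinite-dimensional problem. Replacing it with $M$ gives a simple procedure that remains asymptotically honest.

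\section{Applications}\label{sec:app}
Theorem~\ref{th:lower} implies that an interval of smaller order than the bound loses all coverage.

\begin{corollary}\label{co:zero}
Let $M\ge M_0$. If $\ex(\mc C_n)=o_p(R_n(P))$ at one regular $P$, then $\inf_{\mc M}\Prob(\Gamma\in\mc C_n)\to0$.
\end{corollary}

\subsection{Local Linear Estimates of the Bounds}
At a smooth distribution with $\tau>0$, an interval based on the estimator of \citet{Olma} has excess length $O_p(h^2+(nh)^{-1/2})$. This is $o_p(n^{-1/3})$ if $n^{1/3}h\to\infty$ and $n^{1/6}h\to0$, which covers the usual bandwidths and moderate undersmoothing. The worst-case coverage of such an interval over $\mc M$ therefore tends to zero. This does not contradict the results of that paper. It shows that smoothness of the always-assigned units is indispensable for them.

\subsection{Pretesting for Manipulation}
Applied studies often run the density test of \citet{McCrary} at some level $\alpha'$ and report a conventional RD interval if it does not reject. Consider a regular $P$ with $\tau=0$ and an outcome that is unbounded at the cutoff. A conventional interval with excess length $O_p(r_n)$ falls under Corollary~\ref{co:zero}, because $\lambda(r_n)\to\infty$. Under the structure $P^\dagger$ of Theorem~\ref{th:lower}, this interval covers with vanishing probability, and the pretest rejects with probability at most $\alpha'+\varepsilon+o(1)$. Since $\varepsilon$ is arbitrary, the asymptotic worst-case coverage of the two-step procedure is at most $\alpha'$, whatever is reported after a rejection.

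\section{Conclusions}\label{sec:con}
I determine how precisely the treatment effect can be bounded in a sharp RD design when nothing is assumed about the always-assigned units. The optimal rate is found for every regular distribution, including those with vanishing manipulation and unbounded outcomes, and the exact constant is found for a fixed positive share. The results are theoretical. The critical value in Theorem~\ref{th:cover} comes from Chebyshev's inequality and is conservative, and the analyst has to choose $M$, as in other honest procedures. Fuzzy designs are not covered.

\appendix
\section{Proofs}
The letters $c$ and $C$ denote positive constants that may change from line to line. Outside Section~\ref{app:eff}, constants and order symbols are uniform over the distributions and bandwidths under consideration. Each observation carries a latent type, and the superscript $\circ$ restricts a quantity to the potentially-assigned units.

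The functions $\Lambda^*$ are concave and increasing, with $\Lambda^*(0)=0$ and $t\le\Lambda^*(t)\le t+K$. Hence $\lambda^*$ is nonincreasing, and multiplying the argument of $\Lambda^*$ or $\lambda^*$ by $A\ge1$ changes its value by a factor of at most $A$. The functions $a$ and $b$ have this last property too. They are increasing, and $a(d),b(d)\ge d$.

I use two known results. First, among the submeasures of mass $s$ of a measure $F$, the smallest mean is $\sup_q\{q-s^{-1}\int(q-y)_+dF\}$ \citep{RU}. Second, for a VC-subgraph class with envelope $\bar\varphi$, the expected supremum of the deviations of $N$-sample averages from their means is at most $C(\E\bar\varphi^2/N)^{1/2}$ \citep[Theorem 2.14.1]{VW}. I call this the maximal inequality. It applies to indicators of orthants and to families that are pointwise monotone in a scalar parameter.

\subsection{Auxiliary Lemmas}
Let $G(h)=\int_{J_h}g$ and $\bar\mu(h)=\int_{J_h}g\mu_+/G(h)$.

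\begin{lemma}\label{lem:left}
Under Assumption~\ref{as:model}, with $C$ depending only on $(\beta,M)$:
\begin{enumerate}[label=(\roman*)]
\item the root mean squared errors of $\wh g(x)$ for $x\in[0,1]$, of $\wh\mu_-$, and of $\wh N(h)$ as an estimator of $nG(h)$ are at most $C(r_n+x^\beta)$, $Cr_n$, and $Cnh\delta(h)$, respectively;
\item there is $\pi_0\in\Pi_C$ with $\pi_0(0)=\mu_+(0)$ and $|\bar\mu(h)-\pi_0(h)|\le Ch^\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The kernel defining $\wh g(x)$ reproduces polynomials of degree $\ell$ and is bounded by $C(1+x/h_0)^\ell$. A Taylor expansion of $g$ at zero bounds the bias by $Cx^\beta+Cr_n(1+x/h_0)^\ell$. The standard deviation is at most $Cr_n(1+x/h_0)^\ell$, which is at most $C(r_n+x^\beta)$. Integration gives the claim for $\wh N$. The same argument applies to the numerator of $\wh\mu_-$ as an estimator of $g(0)\mu_-(0)$, and the denominator is at least $1/M$.

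(ii) Since $\bar\mu(h)=\int_{1/2}^1(g\mu_+)(hv)\,dv/\int_{1/2}^1g(hv)\,dv$, it holds that $\|\bar\mu\|_\beta\le C$. Let $\pi_0$ be its Taylor polynomial at zero.
\end{proof}

\begin{lemma}\label{lem:helly}
There are $\ell+1$ bandwidths such that imposing the constraints of \eqref{eq:lp} only at these bandwidths gives a value of at most $2R^L(t)$.
\end{lemma}
\begin{proof}
The constant $-r_n$ is feasible, so $R^L(t)\ge r_n>0$. For each $h$, consider the polynomials in $\Pi_1$ with $\pi(0)=-2R^L(t)$ that satisfy the constraints at $h$. These compact convex sets lie in an affine space of dimension $\ell$ and have an empty intersection. By Helly's theorem, some $\ell+1$ of them have an empty intersection. The feasible set of the corresponding relaxed program is convex and contains zero, so its value is below $2R^L(t)$.
\end{proof}

Let $\Omega(t,x)=\int_{1-t}^1Q(u,x)\,du$. Let $\Omega_h(t)$, $m_h$, $m_h^L(t)$, and $\E_h$ be the analogs of $\Omega$, $m$, $m^L$, and $\E$ conditional on $X\in J_h$. I abbreviate $w^*(t)=w^*(t,0)$ and put $K_1=K^2+2K$.

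\begin{lemma}\label{lem:w}
Suppose that Assumption~\ref{as:reg}(a)--(d) holds.
\begin{enumerate}[label=(\roman*)]
\item For $0\le t<t'\le\bar t$, $\ (t'-t)\lambda^*(t')/K\le w^*(t')-w^*(t)\le C(t'-t)\lambda^*(t')$.
\item For $t\le\bar t$ and $e^{-Kx}t\le t'<1$, $\ w^*(t',x)\ge e^{-K_1x}w^*(t)$.
\item For $t\in[0,1]$, $\ |\Omega(t,x)-\Omega(t,0)|\le Cx\Lambda^L(t)$ and $|\Omega_h(t)-\Omega(t,0)|\le Ch\Lambda^L(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry, take $*=L$ and drop the superscript. The function $(1-t)w(t)=\Omega(t,0)-tm(0)$ is concave, vanishes at zero, and is at most $C\Lambda(t)$. By concavity,
\begin{equation}\label{eq:conc}
w(t)\ge\frac{t(1-t')}{t'(1-t)}\,w(t')\qquad\text{for }t\le t'.
\end{equation}
This gives $w(t')-w(t)\le w(t')(t'-t)/(t'(1-t))$, and hence the upper bound in (i). The lower bound follows from $w'(t)=(Q(1-t,0)-m^L(t,0))/(1-t)$ and Assumption~\ref{as:reg}(d).

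For (ii), put $s=e^{-Kx}$. Monotonicity in the share, Assumption~\ref{as:reg}(c), and \eqref{eq:conc} give $w(t',x)\ge sw(st)\ge s^2w(t)(1-t)/(1-st)$. Moreover, $(1-st)/(1-t)\le1+K(1-s)\le e^{K^2x}$.

The first bound in (iii) follows from $\Omega(t,x)=tm(x)+(1-t)w(t,x)$. For the second, note that $\Omega_h(t)$ is the maximum of $\E_h[\Omega(t(X),X)]$ over functions $t(\cdot)$ with values in $[0,1]$ and $\E_h[t(X)]=t$. The constant function gives the lower bound. Jensen's inequality, applied to the concave function $\Omega(\cdot,0)+Ch\Lambda(\cdot)$, gives the upper bound.
\end{proof}

\begin{lemma}\label{lem:build}
Suppose that Assumption~\ref{as:reg}(a)--(d) holds and $M\ge M_0$. Let $v:[-1,1]\to[0,1]$ be measurable and zero on $[-1,0)$. Let $g/2\le g^\dagger\le g$, with $g^\dagger=g$ on $[-1,0]$, and put $\tau^\dagger=1-g^\dagger/(f(1+v))$. Suppose that $\|g^\dagger\|_\beta\le M$, $\|\mu^\dagger\|_\beta\le M$, and
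\begin{equation}\label{eq:band}
-w^L(\tau^\dagger(x),x)\le\mu^\dagger(x)-m(x)\le w^U(\tau^\dagger(x),x)\quad\text{for almost all }x\in[0,1].
\end{equation}
Then there is a structure in $\mc M$ with $dP^\dagger\propto(1+v)\,dP$, $\mu_+=\mu^\dagger$, and $\mu_-=m$, and $\chi^2(P^\dagger,P)\le K\int v^2$. If $P$ is regular, its identified set is $[\Gamma^L,\Gamma^U]$.
\end{lemma}
\begin{proof}
For $x\ge0$, consider the lowest and the highest share $1-\tau^\dagger(x)$ of the distribution of $Y$ given $X=x$. By \eqref{eq:band}, a mixture of the two has mean $\mu^\dagger(x)$. Since $1-\tau^\dagger\ge1/(2K)$, its $p$th absolute moment is at most $2K^{p+1}\le M^p$. Let $\nu^\dagger$ have these conditional distributions and the density $g^\dagger$ on the right of the cutoff, and let it equal $P$ on the left. Then $d\nu^\dagger\le(1+v)\,dP$. Dividing both measures by $1+\E v(X)\in[1,2]$ gives a structure in $\mc M$. Its $\chi^2$-divergence from $P$ is at most $\E v(X)^2$.

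Now let $P$ be regular. Every structure with observed distribution $P$ satisfies \eqref{eq:band} with its own share function, which tends to $\tau$ as $x\downarrow0$. Its effect therefore lies in $[\Gamma^L,\Gamma^U]$. Conversely, take $v=0$, $g^\dagger=g$, and
\begin{equation}\label{eq:sharp}
\mu^\dagger(x)=m(x)+se^{-K'x},\qquad s\in[-w^L(\tau),w^U(\tau)],\quad K'\in[K_1,K_1+1].
\end{equation}
Then \eqref{eq:band} holds by Lemma~\ref{lem:w}(ii), and $\|\mu^\dagger\|_\beta\le M_0$.
\end{proof}

Program \eqref{eq:lp} allows a perturbation of size $(nx)^{-1/2}$ at every $x$. Used at all scales at once, such a perturbation would be detectable, since $\int dx/x$ diverges. The next lemma shows that a polynomial needs it at boundedly many scales only. This is why no logarithm separates Theorems~\ref{th:upper} and~\ref{th:lower}.

\begin{lemma}\label{lem:poly}
For every polynomial $\pi$ of degree at most $\ell$, there is a measurable map $\xi:(0,h_0]\to(0,h_0]$ such that $\int_0^{h_0}dx/\xi(x)\le3\ell+1$ and $\pi(x)$ lies between $0$ and $3^\ell\pi(\xi(x))$.
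\end{lemma}
\begin{proof}
Assume that $\pi\neq0$. Let $E$ be the union of the intervals $[|z|/2,2|z|]$ over the complex roots $z$ of $\pi$. On $E$, put $\xi(x)=x$, which contributes at most $\ell\log4$ to the integral. The rest of $(0,h_0]$ consists of at most $\ell+1$ intervals. On each, let $\xi$ be the right endpoint, which contributes at most one. For $x$ in such an interval, every root satisfies $|z|\ge2\xi$ or $|z|\le x/2$. In both cases, $|x-z|\le3|\xi-z|$, so $|\pi(x)|\le3^\ell|\pi(\xi)|$. There is no root in $[x,\xi]$, so the signs agree.
\end{proof}

\subsection{Proofs of Theorems~\ref{th:cover} and~\ref{th:upper}}
\begin{proof}[Proof of Theorem~\ref{th:cover}]
Condition on the pilot sample. Let $N^\circ(h)$ be the number of potentially-assigned units in $J_h$, and let $Z(h)$ be the sum of $Y_i-\bar\mu(h)$ over these units. Their means are $nG(h)$ and zero, and their variances are at most $Cnh$. By Lemma~\ref{lem:left} and Chebyshev's inequality, with probability at least $1-C/\kappa^2$, it holds that $|\wh\mu_--\mu_-(0)|\le\kappa r_n$ and
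\[
\uN(h)\le N^\circ(h),\qquad |Z(h)|\le\kappa\sqrt{nh}/(4M)\qquad\text{for all }h\in\mc H.
\]
On this event, take $h\in\mc H$ with $\uN(h)\ge nh/(4M)$. The other bandwidths impose no constraint. The mean outcome $\bar Y^\circ$ of the potentially-assigned units in $J_h$ is within $\kappa(nh)^{-1/2}$ of $\bar\mu(h)$. For every $q$,
\[
q-\sum_{X_i\in J_h}\frac{(q-Y_i)_+}{\uN(h)}\le q-\sideset{}{^\circ}\sum_{X_i\in J_h}\frac{(q-Y_i)_+}{N^\circ(h)}\le\bar Y^\circ .
\]
Hence $\wh m^L(h)\le\bar Y^\circ$, and likewise $\bar Y^\circ\le\wh m^U(h)$. If $\kappa$ exceeds the constant in Lemma~\ref{lem:left}(ii), then $\pi_0$ is accepted, and so $\Gamma\in CI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
By symmetry, it suffices to treat the lower endpoint. I apply Lemma~\ref{lem:left} to the structure $d\nu=(g/f)\,dP$, for which $\mu_+=m$. Let $F(h)=P(X\in J_h)$. Assumption~\ref{as:reg}(e) gives $f(x)/g(x)=(1+O(\tau h))/(1-\tau)$ on $J_h$. Therefore,
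\begin{equation}\label{eq:FG}
1-G(h)/F(h)=\tau(1+O(h)),\qquad m_h=\bar\mu(h)+O(\tau h).
\end{equation}

\emph{Step 1: the pilot program.} By \eqref{eq:FG} and Lemma~\ref{lem:left}, $1-\wh N(h_0)/N=\tau(1+O(h_0))+O_p(r_n)$. Hence both $\wh t/\tau_n$ and $\tau_n/\wh t$ are $O_p(1)$. Next, $\Lambda^L(t)=t+\max_{s\le\min\{t,1\}}\Omega(s,0)$. By Lemma~\ref{lem:w}(iii), the corresponding function for the distribution of $Y$ given $X\in J_{h_0}$ is $\Lambda^L(t)(1+O(h_0))$. By the maximal inequality for $\{(y-q)_+:q\ge0\}$, its empirical version $\wh\Lambda^L$ differs from it by $O_p(r_n)$, uniformly in $t$. Both functions are at least $t$. It follows that $\wh\Lambda^L/\Lambda^L$ and its reciprocal are $O_p(1)$ uniformly over $t\ge r_n$, and the same is true for $\Lambda^U$.

Let $a,b$ be the functions in \eqref{eq:lp} at $t=\tau_n$, and let $\wh a,\wh b,\wh R^L$ refer to the pilot program. With probability at least $1-\varepsilon$, the ratios $\wh a/a$ and $\wh b/b$ lie in $[1/C,C]$ on $[r_n,\infty)$. Rescaling a feasible polynomial then shows that $\wh R^L\le CR^L(\tau_n)$.

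\emph{Step 2: one window.} Fix $h$ with $d\equiv\delta(h)\le c_0$, where $c_0\le1/K$ is a small constant that depends on $\varepsilon$. Let $t=\tau+d$, and let $q$ be the $(1-t)$-quantile of $Y$ given $X\in J_h$. Then $-\E_h|Y|/(1-t)\le q\le\Omega_h(t)/t$, so $|q|\le C\lambda^L(t)$. The sum $\sum_{X_i\in J_h}(q-Y_i)_+$ has mean $nF(h)(1-t)(q-m_h^L(t))$ and standard deviation at most $C\lambda^L(t)\sqrt{nh}$. Moreover,
\[
\uN(h)=nG(h)(1+O_p(d)),\qquad F(h)(1-t)/G(h)=1+O(d+\tau h).
\]
For small $c_0$, it follows that, with probability at least $1-\varepsilon$, $\uN(h)\ge nG(h)/2\ge nh/(4M)$ and
\[
\wh m^L(h)\ge q-\sum_{X_i\in J_h}\frac{(q-Y_i)_+}{\uN(h)}\ge m_h^L(t)-C\lambda^L(t)(d+\tau h).
\]
By Lemma~\ref{lem:w}(iii) and (i),
\[
m_h^L(t)=m_h-\frac{\Omega_h(t)-tm_h}{1-t}\ge m_h-w^L(t)-Ch\Lambda^L(t)\ge m_h-w^L(\tau)-C\lambda^L(t)(d+\tau h).
\]
Note that $d\lambda^L(t)\le2a(d)$ and $\tau\lambda^L(t)\le\Lambda^L(\tau)$. Together with \eqref{eq:FG}, Lemma~\ref{lem:left}(ii), and the same argument for $-Y$, this gives
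\begin{equation}\label{eq:window}
\begin{aligned}
\wh m^L(h)&\ge\pi_0(h)-w^L(\tau)-C_1\Lambda^L(\tau)h-Ca(d),\\
\wh m^U(h)&\le\pi_0(h)+C\Lambda^U(\tau+d).
\end{aligned}
\end{equation}

\emph{Step 3: conclusion.} The set $\mc H$ is independent of the main sample and has at most $3(\ell+1)$ elements. With probability at least $1-C\varepsilon$, the event of Step 1 therefore occurs and \eqref{eq:window} holds for all $h\in\mc H$ with $\delta(h)\le c_0$. For an accepted $\pi$, define
\[
\Delta(h)=\pi(h)-\pi_0(h)+w^L(\tau)+C_1\Lambda^L(\tau)h .
\]
This polynomial lies in $\Pi_C$, and $-Ca(\delta(h))\le\Delta(h)\le Cb(\delta(h))$ for all $h\in\mc H$. For $\delta(h)\le c_0$, this follows from \eqref{eq:window}. For the other bandwidths, it holds because $a(\delta(h))$ and $b(\delta(h))$ exceed $c_0$. For $C$ large enough, $\Delta/C$ is thus feasible in the relaxed pilot program. Hence
\[
m^L(\tau,0)-\pi(0)=-\Delta(0)\le2C\wh R^L\le C'R^L(\tau_n).
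\]
Finally, $\wh\mu_--m(0^-)=O_p(r_n)$ and $r_n\le R^L(\tau_n)$.
\end{proof}

\subsection{Proofs of Proposition~\ref{pr:rate}, Theorem~\ref{th:lower}, and Corollary~\ref{co:zero}}
\begin{proof}[Proof of Proposition~\ref{pr:rate}]
Write $t=\tau_n$, $h_*=(\lambda(t)^2/(nS_n^2))^{1/3}$, and $d_*=(nh_*)^{-1/2}$. The second term of $\bar R_n$ equals $S_nh_*=\lambda(t)d_*$. Taking $h=t^{1/\beta}$ in the definition of $S_n$ gives $S_n\le2\lambda(t)t^{1-1/\beta}$. Since $t\ge r_n$, it follows that $d_*^3\le2t^{1-1/\beta}/n\le2t^3$. Both $S_n$ and $\bar R_n$ are bounded.

Let $\pi$ be feasible in \eqref{eq:lp} and $H\in[h_0,1]$. On $[H/2,H]$, it holds that $\delta\le3H^\beta$, and so $|\pi|\le C\Lambda(t+H^\beta)$. By equivalence of norms on polynomials, $|\pi'|\le C\Lambda(t+H^\beta)/H$ on $[0,H]$. Hence $|\pi'|\le CS_n$ on $[0,h_0]$, and
\[
-\pi(0)\le CS_nh+2\lambda(t)(nh)^{-1/2}\quad\text{for }h\le h_0.
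\]
The choice $h=\min\{h_*,h_0\}$, and the same argument for $R^U$, give $R_n(P)\le C\bar R_n$.

(i) For all $h$, $a(\delta(h))\ge a(r_n)\ge c\lambda(t)r_n$. For $h\le h_*$, $a(\delta(h))\ge a(d_*)\ge c\lambda(t)d_*$, because $d_*\le2t$. For $h>h_*$, $S_nh\ge\lambda(t)d_*$. Thus $S_nh-c\bar R_n\ge-a(\delta(h))$ for all $h$. Also, $S_nh\le\Lambda(t+\delta(h))\le Cb(\delta(h))$, by the definition of $S_n$ applied at $\max\{h,h_0\}$. A fixed multiple of $h\mapsto S_nh-c\bar R_n$ is therefore feasible.

(ii) Here $d_*=O(r_n)$, so $\bar R_n=O(\Lambda(r_n))$. Conversely, the constant $-c\Lambda^*(r_n)$ is feasible in the program for $R^*(t')$ whenever $0\le t'\le Cr_n$.

(iii) Here $\lambda^L\asymp\lambda^U\asymp1$ on $[t,\infty)$ and $S_n\asymp1$, so (i) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
It holds that $\max\{R^L(\tau),R^U(\tau)\}\ge cR_n(P)$. This is trivial if $\tau\ge r_n$, and it follows from the proof of Proposition~\ref{pr:rate}(ii) otherwise. By symmetry, suppose that the maximum is $R^L(\tau)$. Let $\pi$ attain it, and let $a,b$ now refer to $t=\tau$.

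With $\xi$ from Lemma~\ref{lem:poly}, let $v_0(x)=\min\{1,(n\xi(x))^{-1/2}\}$ on $(0,h_0]$ and $v_0=0$ elsewhere. Then $\int v_0^2\le C/n$. Put $d(x)=x^\beta+v_0(x)\le2$. I claim that
\begin{equation}\label{eq:pid}
-C_2\,a(d(x))\le\pi(x)\le C_2\,b(d(x))\quad\text{for all }x\in(0,1].
\end{equation}
For $x>h_0$, this follows from $\delta(x)\le2d(x)$. For $x\le h_0$ with $v_0(x)<1$, it follows from Lemma~\ref{lem:poly} and $\delta(\xi(x))\le2d(x)$. If $v_0(x)=1$, it holds because $|\pi|\le\ell+1$.

For $\gamma\in(0,1/2]$, let $v=\gamma v_0$ and $g^\dagger(x)=g(x)(1-\gamma x_+^\beta)$. Since $1-\tau(x)\ge2/K$,
\[
\tau^\dagger(x)=\tau(x)+\frac{(1-\tau(x))\gamma d(x)}{1+v(x)}\ge e^{-Kx}\big(\tau+\gamma d(x)/K\big),
\]
and $\tau+\gamma d(x)/K\le\bar t$. By Lemma~\ref{lem:w}(ii) and (i), with $c_1=e^{-K_1}/K^2$,
\[
w^L(\tau^\dagger(x),x)\ge e^{-K_1x}w^L(\tau)+c_1\gamma\,a(d(x)),\qquad w^U(\tau^\dagger(x),x)\ge c_1\gamma\,\Lambda^U(\tau+d(x)).
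\]
Also, $e^{-K_1x}w^L(\tau)\ge c_1\Lambda^L(\tau)$. These three inequalities and \eqref{eq:pid} show that
\[
\mu^\dagger(x)=m(x)-e^{-K_1x}w^L(\tau)+(c_1\gamma/C_2)\,\pi(x)
\]
satisfies \eqref{eq:band}. The norms of $g^\dagger$ and $\mu^\dagger$ are at most $M_0$. Lemma~\ref{lem:build} gives a structure with
\[
\Gamma^\dagger=\Gamma^L-(c_1\gamma/C_2)R^L(\tau),\qquad \chi^2\big((P^\dagger)^{\otimes2n},P^{\otimes2n}\big)\le(1+C\gamma^2/n)^{2n}-1 .
\]
For small $\gamma$, the last expression is at most $\varepsilon^2$, so the total variation distance is at most $\varepsilon$. An honest set contains $\Gamma^\dagger$ with probability at least $1-\alpha$ under $P^\dagger$, and hence with probability at least $1-\alpha-\varepsilon$ under $P$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:zero}]
Under $P$, the event $\{\Gamma^\dagger\in\mc C_n\}$ has probability $p_n\to0$. By the Cauchy--Schwarz inequality, its probability under $P^\dagger$ is at most $((1+\varepsilon^2)p_n)^{1/2}$.
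\end{proof}

\subsection{Proof of Theorem~\ref{th:bunch}}
\begin{proof}[Proof of part (i)]
The length of $CI$ is at most $4\kappa$, so assume that $B_n\le1$. The mean squared error of $\wh T(h)$ is at most $C\delta(h)^2(1+T(h))$. Evaluating the pilot criterion at the minimizer in $B_n$ shows that $\wh T(\wh h)+\delta(\wh h)\le C_1B_n$ with probability at least $1-\varepsilon$, for some $C_1\ge1$. Consider the dyadic $h$ with $\delta(h)\le C_1B_n$ and $T(h)\ge C_2B_n$, where $C_2\ge2C_1$. For each of them,
\[
\Prob\big(\wh T(h)\le C_1B_n\big)\le C\delta(h)^2(1+T(h))/T(h)^2\le C\delta(h)^2/(C_2B_n^2).
\]
The sum of $\delta(h)^2$ over these $h$ is bounded by two geometric series and is at most $CC_1^2B_n^2$. Taking $C_2$ large proves that $T(\wh h)+\delta(\wh h)=O_p(B_n)$.

Now condition on the pilot sample, and put $B=T(\wh h)+\delta(\wh h)$. I may again assume that $B$ is small. For $h$ in the third group, $J_h\subset[\wh h/4,\wh h]$. The number $N(h)$ of all units in $J_h$ thus satisfies $N(h)-\uN(h)=O_p(nhB)$, and $\uN(h)\ge nh/(4M)$ with probability close to one. If $\uN(h)>N(h)$, then $CI$ is empty. Otherwise,
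\[
\wh m^U(h)-\wh m^L(h)\le2K(N(h)-\uN(h))/\uN(h)=O_p(B).
\]
Any two accepted polynomials therefore differ by $O_p(B)$ at $\ell+1$ equally spaced points spanning $[\wh h/2,\wh h]$. By Lagrange interpolation, they differ by $O_p(B)$ at zero. Since $r_n\le B$, the claim follows.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $H_1=\sup\{x\in[0,1]:f(x)-g(x)\ge x^\beta\}$ and $H=\max\{H_1,h_0\}$. By monotonicity, $f-g\ge H_1^\beta$ on $[0,H_1)$ and $f-g\le H_1^\beta$ on $(H_1,1]$. A dyadic $h\in[4H,8H)$, or $h=1$ if $H>1/4$, shows that $B_n\le CH^\beta$.

Apply Lemma~\ref{lem:build} with $g^\dagger=g$ and $v=\gamma r_n\one{0\le x\le h_0}$. On $[0,H)$, it holds that $\tau^\dagger\ge c\gamma H^\beta$, and so $w^*(\tau^\dagger(x),x)\ge c\gamma H^\beta$ by Lemma~\ref{lem:w}. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to one near zero, and zero on $[1,\infty)$. Both functions $\mu^\dagger(x)=m(x)\pm c\gamma H^\beta\chi(x/H)$ satisfy the conditions of the lemma. Since $\int v^2=\gamma^2/n$, for small $\gamma$ an honest interval contains both resulting effects with probability at least $1-2\alpha-\varepsilon$ under $P$.
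\end{proof}

\subsection{Proof of Theorem~\ref{th:eff}}\label{app:eff}
Suppose that Assumption~\ref{as:smooth} holds, and write $L_0=m^L(\tau,0)$. For a structure with observed distribution $P$ and density $g$, the lower bound on $\mu_+(x)$ is $L(x)=\sup_q\Psi(q,x)$, where
\[
\Psi(q,x)=q-\frac{f(x)}{g(x)}\,\E[(q-Y)_+|X=x].
\]
All such densities have the same value and derivative at zero. The function $\Psi$ is concave in $q$, and $\Psi(\cdot,0)$ has a nondegenerate maximum at $q^L$. Expand $\Psi$ around $(q^L,0)$ and bound the cross term by $x|q-q^L|\le\epsilon(q-q^L)^2+x^2/\epsilon$. With $\dot m=\partial_x\Psi(q^L,0)$, this gives, near $(q^L,0)$,
\begin{equation}\label{eq:taylor}
-C(q-q^L)^2-Cx^{\beta'}\le\Psi(q,x)-L_0-\dot mx\le-c(q-q^L)^2+Cx^{\beta'} .
\end{equation}
By concavity, $L(x)=L_0+\dot mx+O(x^{\beta'})$, which agrees with the definition of $\dot m$ in Section~\ref{sec:eff}. Every structure with observed distribution $P$ and $\Gamma=\Gamma^L$ thus has $\mu_+'(0)\ge\dot m$. Comparing $K'=K_1$ with $K'=K_1+1$ in \eqref{eq:sharp} shows that $D\ge w^L(\tau)>0$.

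By Lemma~\ref{lem:w}(iii), the distribution of $Y$ given $X=x$ converges weakly to that given $X=0$ as $x\downarrow0$. Since $p>2$, conditional expectations of continuous functions of quadratic growth converge too. Note also that $V=f(0)\E[(q^L-Y)_+^2|X=0]/g(0)^2$.

\begin{lemma}\label{lem:pilot}
There are pilot estimators that satisfy \eqref{eq:pilot} whenever Assumption~\ref{as:smooth} holds.
\end{lemma}
\begin{proof}
All statistics in this proof use the pilot sample, with $n'$ in place of $n$. Let $h_1=(n')^{-1/(2\beta'+1)}$, so that $h_1^{\beta'}=o(n^{-1/3})$. For $h\in\{h_1,2h_1\}$, Lemma~\ref{lem:left} and the maximal inequality give
\[
q-\sum_{X_i\in J_h}\frac{(q-Y_i)_+}{\wh N(h)}=\frac1{G(h)}\int_{J_h}g(x)\Psi(q,x)\,dx+O_p(h_1^{\beta'}),
\]
uniformly over $q$ near $q^L$. With probability tending to one, the left-hand side is concave in $q$. By \eqref{eq:taylor}, it has a maximizer $\wt q_h=q^L+O_p(h_1^{\beta'/2})$, and its maximum is $\wt L_h=L_0+\frac34\dot mh+O_p(h_1^{\beta'})$. If no maximizer exists, set both to zero. Take $\wt q=\wt q_{h_1}$, $\wt\Gamma^L=2\wt L_{h_1}-\wt L_{2h_1}-\wh\mu_-$, and $\wt m_1=4(\wt L_{2h_1}-\wt L_{h_1})/(3h_1)$. The estimator $\wt\Gamma^U$ is defined symmetrically.
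\end{proof}

\begin{proof}[Proof of part (i)]
Take any sequence of structures in $\mc M$, and let $\theta=\Gamma$. By the maximal inequality, the true structure belongs to $\wh{\mc M}$ with probability tending to one. Condition on such a pilot sample. It determines which of the two tests is applied to $\theta$, and by symmetry I consider \eqref{eq:test}. It holds that $\mu_+'(0)\le\wh s(\theta)\le M$, and hence
\[
\E_\nu[(\wt q-Y)_+|X=x]\ge\wt q-\mu_+(x)\ge\wt q-\theta-\mu_-(0)-\wh s(\theta)x-Mx^{\beta'} .
\]
Let $U_i^\circ$ equal $U_i$ for potentially-assigned units and zero otherwise. By Lemma~\ref{lem:left}, replacing $\wh g$ and $\wh\mu_-$ with their true values changes the right-hand side of \eqref{eq:test} by $O_p(nhr_n\log n)$. This error and the term $Mx^{\beta'}$ are absorbed by the first part of $\zeta$. Since $0\le U_i^\circ\le U_i$, a rejection implies, outside an event of vanishing probability, that
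\[
\sum_i(U_i^\circ-\E U_i^\circ)+z_{1-\alpha}\Big(\sum_i(U_i^\circ)^2\Big)^{1/2}<-\frac{\sqrt{nh}}{2\log n}.
\]
Let $\sigma^2=n\E(U_1^\circ)^2$. If $\sigma^2\le nh/\log^4n$, this event has probability at most $4/\log^2n$ by Chebyshev's inequality. Otherwise, with $p'=\min\{p,3\}$,
\[
n\E(U_1^\circ)^{p'}/\sigma^{p'}\le C(\log n)^{3p'}(nh)^{1-p'/2}\to0,
\]
because $nh\ge\sqrt n$. Moreover, $(\E U_1^\circ)^2\le Mh\,\E(U_1^\circ)^2$. Lyapunov's condition then implies that $\sum_i(U_i^\circ-\E U_i^\circ)/\sigma$ is asymptotically standard normal and that $\sum_i(U_i^\circ)^2/\sigma^2\to1$ in probability. In both cases, the rejection probability is at most $\alpha+o(1)$.
\end{proof}

\begin{proof}[Proof of part (ii)]
Let $u_n=un^{-1/3}$ and fix $D'\in(0,D)$. By continuity of $D$ in $M$, there is a structure $(P,\nu)$ that satisfies Assumption~\ref{as:model} with some $M'<M$ and has $\Gamma=\Gamma^L$ and $\mu_+'(0)>\dot m+D'$. Choose $x_1>0$ such that $\mu_+(x)\ge L(x)+D'x$ and $g(x)/f(x)\ge1/K$ on $[0,x_1]$. For $A>0$, let
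\[
\phi(y)=\min\{(q^L-y)_+,A\},\qquad W=\frac{f(0)}{g(0)}\E[(q^L-Y)_+\phi(Y)|X=0],
\]
and fix $W'\in(0,W)$. Let $v(x)=\one{x\ge0}(u_n-D'x)_+/W'$, and consider the measure $(1+v(x)\phi(y))\,dP$. Under it, the smallest mean at $x$ of a submeasure with density $g(x)$ is
\[
L^\dagger(x)=\sup_q\Big\{\Psi(q,x)-v(x)\frac{f(x)}{g(x)}\E[(q-Y)_+\phi(Y)|X=x]\Big\}.
\]
The objective is concave in $q$. By \eqref{eq:taylor}, its maximizer tends to $q^L$ uniformly over the support of $v$. For large $n$ and all $x\in[0,x_1]$, it follows that
\[
L^\dagger(x)\le L(x)-W'v(x)\le L(x)+D'x-u_n\le\mu_+(x)-u_n .
\]
With $\chi$ as in the proof of Theorem~\ref{th:bunch}, let $\mu^\dagger(x)=\mu_+(x)-u_n\chi(x/x_1)$. On $[0,x_1]$, mix the conditional distribution of $\nu$ with the one attaining $L^\dagger(x)$ so that the mean is $\mu^\dagger(x)$. Its $p$th absolute moment is at most $2K^{p+1}\le M^p$. Leave $\nu$ unchanged elsewhere, and normalize both measures. The normalizing constant is $1+O(n^{-2/3})$ and $M'<M$, so for large $n$ the result is a structure in $\mc M$. It satisfies
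\begin{equation}\label{eq:lf}
dP^\dagger\propto(1+v\phi)\,dP,\qquad \Gamma^\dagger=\Gamma^L-u_n,\qquad (\mu^\dagger)'(0)>\dot m+D'.
\end{equation}
The perturbation $v\phi$ is uniformly $O(n^{-1/3})$, and
\[
(n+n')\Var[v(X)\phi(Y)]\to\varrho^2\equiv\frac{u^3f(0)\E[\phi(Y)^2|X=0]}{3D'W'^2}.
\]
A second-order expansion shows that the log-likelihood ratio of the full sample converges under $P$ to $\mc N(-\varrho^2/2,\varrho^2)$. The event $\{\Gamma^\dagger\notin\mc C_n\}$ defines a test of $P^\dagger$ with asymptotic level $\alpha$. By the Neyman--Pearson lemma, its power at $P$ is at most $\Phi(\varrho-z_{1-\alpha})+o(1)$. Letting $W'\uparrow W$, $A\to\infty$, and $D'\uparrow D$ gives $\varrho^2\to u^3/(3DV)$.
\end{proof}

\begin{proof}[Proof of part (iii)]
Let $\theta_n=\Gamma^L-u_n$. I first show that $\wh s(\theta_n)\to\dot m+D$ in probability. The structures in \eqref{eq:lf} are within $O(n^{-2/3})$ of $P$ in total variation. They belong to $\wh{\mc M}$ with probability tending to one, which gives the lower bound.

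For the upper bound, note that, with probability tending to one, all distribution functions in $\wh{\mc M}$ are within $2n^{-1/4}$ of that of $P$ on the grid. Take any sequence $(P_n,\nu_n)\in\mc M$ with this property and with effects $\theta_n$. Then $P_n\to P$ weakly. By the Arzel\`a--Ascoli theorem and tightness, every subsequence has a further subsequence along which $g$, $\mu_-$, and $\mu_+$ converge in $C^\ell$ and $\nu_n$ converges weakly to some $\nu$. The measure $P-\nu$ is nonnegative and is concentrated on $\{X\ge0\}$. The moment bound passes to the limit by lower semicontinuity, and the conditional means do so by uniform integrability. Thus $(P,\nu)\in\mc M$ with effect $\Gamma^L$, and the limiting slope is at most $\dot m+D$.

With \eqref{eq:pilot}, it follows that $h=(u_n/D)(1+o_p(1))$ and $\zeta=o_p(u_n)$. Moreover, test \eqref{eq:test} is applied to $\theta_n$ with probability tending to one. Conditionally on the pilot sample, \eqref{eq:taylor} gives
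\[
n\E U_1=n\int k_h(x)g(x)\big(\wt q-\Psi(\wt q,x)\big)dx=n\int k_h(x)g(x)\big(\wt q-L_0-\dot mx\big)dx+o_p(nhu_n).
\]
The right-hand side of \eqref{eq:test} therefore exceeds $n\E U_1$ by
\[
n\int k_h(x)g(x)(u_n-Dx)\,dx+o_p(nhu_n)=\tfrac13nh\,g(0)\,u_n(1+o_p(1)).
\]
Both $n\Var[U_1]$ and $\sum_iU_i^2$ equal $\frac13nh\,g(0)^2V(1+o_p(1))$. The ratio of the above excess to the standard deviation thus converges to $(u^3/(3DV))^{1/2}$. By Lyapunov's theorem, the rejection probability converges to $\Phi((u^3/(3DV))^{1/2}-z_{1-\alpha})$.
\end{proof}

\end{document}
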